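# BEST POSSIBLE EXPONENTS FOR QUICK CONSISTENCY OF QUASI MAXIMUM LIKELIHOOD ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Let $\hat P_n$ be a quasi maximum likelihood estimator based on $n$ independent observations from $P$, and let $d$ be the Hellinger distance. Pfaff (1982) proved $P^n\{\sqrt n\,d(\hat P_n,P)>h\}\le e^{-ch^2}$ for some $c>0$ and large $h$. He assumed a Wald-type consistency condition, local dimension $D$, and an $L^s(P)$-Lipschitz condition on the centred log-densities, with $s\ge2$, $s>D$. Under the same assumptions we determine the worst-case tail for $1\le h\le\delta_0\sqrt n$, where $\delta_0>0$ depends on the family. If $s>2D-2$, its order is $h^{D-1}(1-h^2/n)^n$. Otherwise a term $n^{1-D/2}e^{-(\kappa+o(1))h^2}$ is added, where $\kappa=2(s-D)/(s-2)$. We then replace the dimension and moment assumptions by weaker bounds on a Rademacher average and on local envelopes of the likelihood ratios, and again find the best exponent. In particular, the usual bracketing entropy condition, with a sufficiently small constant, gives any $c<1$.

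*Key words and phrases.* Maximum likelihood, Hellinger distance, exponential bounds, best constants.

## 1. Introduction

Suppose that $x_1,\dots,x_n$ are drawn independently from a member $P$ of a family $\mathscr P$, and that $\hat P_n$ maximizes the likelihood over $\mathscr P$ up to a fixed factor. Theorem 3.10 of Pfaff (1982) states that

$$P^n\{\sqrt n\,d(\hat P_n,P)>h\}\le e^{-ch^2},\qquad h\ge h_0, \tag{1.1}$$

for some $c>0$. Besides a global consistency condition, it requires that near $P$ the family has dimension $D$ and the centred log-densities are Lipschitz in $L^s(P)$, where $s\ge2$ and $s>D$. Optimizing the free parameter in Pfaff's proof gives any $c<1-D/s$, as long as $h/\sqrt n$ is small.

Inequalities of this kind have been obtained under several other assumptions. Ibragimov and Has'minskii (1981) and Sieders and Dzhaparidze (1987) use moments of increments of the likelihood process. Spokoiny (2012) and Barnes and Dytso (2026) use exponential moments of its derivatives. Birgé and Massart (1993), Wong and Shen (1995) and van de Geer (2000) use bracketing entropy and admit infinite-dimensional families. These results do not identify the best value of $c$.

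The closest work on that question appears to be Golubev and Spokoiny (2009). For Euclidean parameters, and with exponential moments for the normalized log-likelihood increments, they obtain fractions smaller than one of the Chernoff exponent, which is at least $nd^2$. For regular parametric families there are also moderate deviation theorems; see Inglot and Kallenberg (2003) and Ermakov (2026).

We show that Pfaff's assumptions, which involve neither derivatives nor exponential moments of increments, give

$$P^n\{\sqrt n\,d(\hat P_n,P)>h\}\le Ch^{D-1}(1-h^2/n)^n,\qquad 1\le h\le\delta_0\sqrt n, \tag{1.2}$$

provided that $s>2D-2$. For smaller $s$ a single observation can carry the estimator away from $P$, and a second term appears (Theorem 3.3). Examples attain (1.2) up to a constant factor, and the second term up to a factor $e^{o(h^2)}$ (Theorem 3.6). Hence, in the range $h_0\le h\le\delta_0\sqrt n$, the supremum of the constants $c$ valid for all these families is

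$$c^*(s,D)=\begin{cases}1,& s>2D-2,\\ 2(s-D)/(s-2),& s\le 2D-2.\end{cases} \tag{1.3}$$

Optimality always refers to a class of families. An individual family may have thinner tails.

Section 4 finds the best exponent under conditions that follow both from Pfaff's local assumptions and from the bracketing entropy condition. In the bracketing case it is $1$. That section also shows, under a Rademacher bound and a Kullback–Leibler bound, that a polynomial tail of the local envelope is necessary and sufficient for the likelihood ratio form of (1.1).

Several devices are borrowed. Chaining a root of the likelihood is due to Ibragimov and Has'minskii (1981). Partitioning a class, tilting the measure and applying a concentration inequality follows Opper and Haussler (1999) and Grünwald and Mehta (2019). Lemma 6.6 is an analogue of the mean-field bounds of Eldan (2018) and Augeri (2021). The function $\psi$ of Section 4 comes from Baraud and Birgé (2018). Factors such as $h^{D-1}$ are familiar from suprema of Gaussian processes (Talagrand, 1994).

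Section 2 fixes the notation, Section 5 treats parameters, and Section 6 contains the proofs.

## 2. Preliminaries

The measures $Q\in\mathscr P$ have densities $p_Q$ relative to a $\sigma$-finite measure $\nu$, and

$$d(Q,Q')^2=\tfrac12\int(\sqrt{p_Q}-\sqrt{p_{Q'}})^2\,d\nu .$$

We fix $P\in\mathscr P$. Unless another measure is indicated, $E$ and $\|\cdot\|_q$ refer to $P$ or $P^n$. Put

$$d_Q=d(Q,P),\qquad \rho_Q=p_Q/p_P,\qquad L_{n,Q}=\prod_{i\le n}\rho_Q(x_i).$$

Then $E\rho_Q\le1$, $E\sqrt{\rho_Q}=1-d_Q^2$ and $\|\sqrt{\rho_Q}-\sqrt{\rho_{Q'}}\|_2^2\le2d(Q,Q')^2$. The inequalities of Chebyshev and Jensen give

$$P\{\rho_Q<1/4\}\le 8d_Q^2,\qquad E\rho_Q^t\le(1-d_Q^2)^{2t}\le1-2td_Q^2\quad(0<t\le\tfrac12). \tag{2.1}$$

We adopt the measurability conventions of Pfaff (1982, Section 2). The space $(\mathscr P,d)$ has a countable dense subset $S$, which we take to contain $P$. The $f_{n,Q}$ are versions of the product densities whose supremum over any open set $U$ equals their supremum over $U\cap S$. Write $S(r)=\{Q\in S:d_Q<r\}$.

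**2.2. DEFINITION.** Let $0<\gamma\le1$. A measurable $\hat P_n$ is a *quasi maximum likelihood estimator* with coefficient $\gamma$ if $f_{n,\hat P_n}\ge\gamma\sup_Qf_{n,Q}$ holds $P^n$-a.e. on the set where the supremum is finite.

Throughout, $\hat P_n$ is such an estimator. Define

$$\pi_n(h,\delta)=P^n\big\{\sup\{L_{n,Q}:Q\in S(\delta),\ \sqrt n\,d_Q\ge h\}\ge\gamma\big\},$$

where an empty supremum is $0$. Then

$$P^n\{\sqrt n\,d(\hat P_n,P)>h\}\le\pi_n(h,\delta)+P^n\{d(\hat P_n,P)\ge\delta\}+P^n\{\sup\nolimits_Qf_{n,Q}=\infty\}. \tag{2.3}$$

A metric space has *dimension* $D>0$ if, for some $C$ and all $0<r<R$, each of its balls of radius $R$ can be covered by at most $C(R/r)^D$ balls of radius $r$.

## 3. The worst-case tail relative to the Hellinger distance

The first condition combines Conditions 3.1 and 3.2 of Pfaff (1982). The second combines his Conditions 3.7 and 3.8.

**3.1. CONDITION.** There is a compact set $K\ni P$ such that the integral

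$$\int(\sup\nolimits_{Q\in U}f_{k,Q})^t f_{k,P}^{1-t}\,d\nu^k$$

is less than $1$ for $U=\mathscr P\setminus K$ and for some ball $U$ about each point of $K\setminus\{P\}$, and is finite for some ball $U$ about $P$. Here $k\in\mathbb N$ and $t\in(0,1)$ may depend on $U$.

We use this condition only through Pfaff's Lemma 3.3: for every $\delta>0$ there are $c_0>0$ and $n_0$ such that the last two terms of (2.3) sum to at most $e^{-c_0n}$ for $n\ge n_0$.

**3.2. CONDITION.** Some ball about $P$ has dimension $D$. On this ball $E|\log p_Q|$ is bounded, and the functions $\ell_Q=\log p_Q-E\log p_Q$ satisfy $\|\ell_Q-\ell_{Q'}\|_s\le Cd(Q,Q')$, where $s\ge2$ and $s>D$.

If $s\le2D-2$, then $s>D>2$, and we put $\kappa=2(s-D)/(s-2)\in(0,1]$.

**3.3. THEOREM.** *Assume Conditions 3.1 and 3.2. There is $\delta_0>0$ such that the following bounds hold for all $n$ and $1\le h\le\delta_0\sqrt n$, with $C$ independent of $n$ and $h$.*

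(i) *If $s>2D-2$, then*

$$P^n\{\sqrt n\,d(\hat P_n,P)>h\}\le Ch^{D-1}(1-h^2/n)^n. \tag{3.4}$$

(ii) *If $s\le2D-2$ and $0<c<\kappa$, then*

$$P^n\{\sqrt n\,d(\hat P_n,P)>h\}\le Ch^{D-1}(1-h^2/n)^n+Cn^{1-D/2}e^{-ch^2}. \tag{3.5}$$

PROOF. See Section 6.4.

**3.6. THEOREM.** *Let $D>0$, $s\ge2$, $s>D$ and $\gamma\in(0,1]$. Let $(n_k,h_k)$ be any sequence with $h_k\to\infty$ and $h_k^2/n_k\to0$.*

(i) *There are a compact family satisfying Conditions 3.1 and 3.2 with these $s$ and $D$, a constant $C$, and a subsequence along which every quasi maximum likelihood estimator with coefficient $\gamma$ satisfies*

$$P^n\{\sqrt n\,d(\hat P_n,P)>h\}\ge C^{-1}h^{D-1}(1-h^2/n)^n .$$

(ii) *If $s\le2D-2$, the same is true, for a possibly different family and subsequence, with the lower bound $n^{1-D/2}e^{-(\kappa+o(1))h^2}$.*

PROOF. See Section 6.5.

**3.7. REMARK.** Theorem 3.3, together with Theorem 3.6 for $h_k=n_k^{1/4}$, proves (1.3). Theorem 3.3 also implies (1.1) for all large $h$, with some $c>0$. Indeed, the probability decreases in $h$ and vanishes for $h\ge\sqrt n$, so the bound at $\delta_0\sqrt n$ covers the remaining range.

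## 4. The best exponent under weaker conditions

In this section the family need not have finite dimension, and its members need not dominate $P$. Large likelihood ratios are controlled by the following condition.

**4.1. CONDITION.** There are $\delta>0$, $\tau\in(0,1]$, $K_0<\infty$ and $u_0\ge4$ such that, for each $r\in(0,\delta]$, the set $S(r)$ is a union of $N(r)$ sets $A$ satisfying

$$P\{\sup\nolimits_{Q\in A}\rho_Q>u\}\le K_0r^2u^{-\tau},\qquad u\ge u_0 .$$

We put $N(r)=\infty$ if no finite cover of this kind exists.

The remaining fluctuations are measured by a class of bounded functions. Let $\psi(u)=(u-1)/(u+1)$, let $\varepsilon_i$ be independent random signs, and put

$$\phi_n(r)=E\sup_{Q\in S(r)}\Big|\sum_{i\le n}\varepsilon_i\,\psi(\rho_Q(x_i))\Big| .$$

**4.2. THEOREM.** *Assume Condition 4.1, and let $0<c<\min(1,2\tau)$. There is $\eta>0$, depending only on $c,\tau,K_0,u_0$, such that*

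$$\pi_n(h,\delta)\le\gamma^{-1/2}e^{-ch^2}$$

*whenever $h>0$ and $1+\log N(r)+\phi_n(r)\le\eta nr^2$ for all $r\in[h/\sqrt n,\delta]$.*

PROOF. See Section 6.7.

**4.3. LEMMA.** *Assume Condition 3.2. For small $\delta$, Condition 4.1 holds with $N\equiv1$ and any $\tau\in(0,1]$ such that $s-\tau(s-2)>D$. Moreover, $\phi_n(r)\le C\sqrt n\,r$ for $r\le\delta$.*

PROOF. See Section 6.8.

Let $N_{[\,]}(u,r)$ be the least number of brackets of $L^2(\nu)$-width at most $u$ that cover $\{\sqrt{p_Q}:Q\in S(r)\}$. Put

$$\Psi(r)=\int_0^r\big(1+\log N_{[\,]}(u,r)\big)^{1/2}\,du .$$

**4.4. COROLLARY.** *For every $c\in(0,1)$ there is $\eta'>0$, depending only on $c$, with the following property. If $h>0$ and $\Psi(r)\le\eta'\sqrt n\,r^2$ for all $r\ge h/\sqrt n$, then*

$$P^n\{\sqrt n\,d(\hat P_n,P)>h\}\le\gamma^{-1/2}e^{-ch^2}.$$

PROOF. See Section 6.8.

**4.5. REMARK.** Neither $\min(1,2\tau)$ in Theorem 4.2 nor $1$ in Corollary 4.4 can be increased. By Lemma 4.3, Theorem 4.2 applies for all large $h$ to the families of Theorem 3.6. Take $h_k=n_k^{1/4}$, with $D=1$, $s=2$ if $\tau\ge1/2$, and with $\kappa$ slightly above $2\tau$ otherwise. For $D=1$ the family constructed in Section 6.5 is dominated by $P$. Inequality (A) of Section 6.1, applied to $\sqrt{\rho_Q}$ with $q=2$, then turns balls into brackets and gives $\Psi(r)\le Cr$. So Corollary 4.4 applies to this family as well.

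The envelope condition has a converse.

**4.6. THEOREM.** *Suppose that $E\log(1/\rho_Q)\le K_1d_Q^2$ on $S(\delta)$, and that $\phi_n(r)\le K_1\sqrt n\,r$ for $n^{-1/2}\le r\le\delta$. Then the following are equivalent.*

(a) *There are $c,h_0>0$ such that $\pi_n(h,\delta)\le e^{-ch^2}$ for all $n$ and all $h\ge h_0$.*

(b) *Condition 4.1 holds with this $\delta$, with $N\equiv1$, and with some $\tau,K_0,u_0$.*

PROOF. See Section 6.9.

## 5. Estimators for parameters

Let $\mathscr P=\{P(\theta):\theta\in\Theta\}$, where $\Theta$ carries a metric $\Delta$. Let $P=P(\theta_0)$ and $\hat P_n=P(\hat\theta_n)$.

**5.1. COROLLARY.** *Assume Conditions 3.1 and 3.2, and suppose that $d(P(\theta),P)\ge\min\{b\Delta(\theta,\theta_0)^\alpha,b'\}$ with positive $b,b',\alpha$. There is $\delta_1>0$ such that, for $1\le bh^\alpha\le\delta_1\sqrt n$, the bounds of Theorem 3.3 with $bh^\alpha$ in place of $h$ apply to $P^n\{n^{1/(2\alpha)}\Delta(\hat\theta_n,\theta_0)>h\}$. In particular, if $s>2D-2$, this probability is at most*

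$$Ch^{\alpha(D-1)}\exp(-b^2h^{2\alpha}).$$

PROOF. Take $\delta_1<\min(\delta_0,b')$. The event then implies $\sqrt n\,d(\hat P_n,P)>bh^\alpha$. □

## 6. Proofs

### 6.1. Known inequalities

Write $m(y)=\min(1,|y|)$ and $T(y)=\operatorname{sign}(y)\,m(y)$. Constants $C$ may change from line to line. Besides symmetrization, contraction and Chernoff's bound, we use the following results.

**(A)** (van der Vaart and Wellner, 1996, Corollary 2.2.5.) Let $A$ be a countable set of diameter at most $r$ in a space of dimension $D$. Let $q>D$ and $q\ge2$. If $\|\xi_u-\xi_v\|_q\le B\,d(u,v)$ on $A$, then $\|\sup_{u,v\in A}|\xi_u-\xi_v|\|_q\le CBr$.

**(B)** (Rosenthal, 1970.) For independent copies $U_i$ of $U$ and $q\ge2$,

$$E\Big|\sum_{i\le k}U_i\Big|^q\le C_q\big(|kEU|^q+(kEU^2)^{q/2}+kE|U|^q\big).$$

**(C)** (Esseen, 1968.) The sum $\sum_{i\le k}U_i$ lies in any given interval of length one with probability at most $C\,(kE\,m(U_1-U_2)^2)^{-1/2}$.

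**(D)** (Talagrand, 2021, Theorem 6.4.1.) Let $v_1,\dots,v_N\in[-b,b]^n$ have mutual Euclidean distances at least $a$. Then, with a universal constant $C_0$,

$$E\max_l\sum_i\varepsilon_iv_{l,i}\ge C_0^{-1}\min(a\sqrt{\log N},\,a^2/b).$$

**(E)** (Bousquet, 2002.) Let $\Gamma=\max_f\sum_{i\le n}f(x_i)$, where the $x_i$ are i.i.d. and the finitely many functions $f$ are centred, with $|f|\le B$ and variance at most $\sigma^2$. Then

$$\log Ee^\Gamma\le E\Gamma+(n\sigma^2+2B\,E\Gamma)(e^B-1-B)/B^2 .$$

**(F)** (van der Vaart and Wellner, 1996, Lemma 3.4.2.) Consider a countable class of functions with $|f|\le1$ and $\|f\|_2<r$. Let $I=\int_0^r(1+\log N_{[\,]}(u))^{1/2}du$ be its $L^2(P)$-bracketing integral. Then

$$E\sup_f\Big|\sum_{i\le n}(f(x_i)-Ef)\Big|\le C(\sqrt n\,I+I^2/r^2).$$

We also need the elementary inequality

$$|e^{v/q}-e^{w/q}|^q\le(e^v+e^w)\,m(v-w)^q,\qquad q\ge1. \tag{6.1.1}$$

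In Sections 6.2–6.4 we assume Condition 3.2 and take $\delta\le1/8$ smaller than the radius of its ball. Decreasing $\delta$ later does not increase the constants. Put $Y_Q=\log\rho_Q$, which is finite $P$-a.e. for $Q\in S(\delta)$. For $t\in(0,1]$ and $M\in\{e,\infty\}$ define

$$Z_Q=\log(\rho_Q\wedge M),\qquad g_Q=e^{tZ_Q},\qquad q=\begin{cases}s,&M=e,\\ s-t(s-2),&M=\infty.\end{cases}$$

Thus $q\ge2$. Call $(t,M)$ *admissible* if $q>D$. The first lemma interpolates between the moment condition and the definition of $d$.

### 6.2. Increments for one observation

**LEMMA.** *Let $(t,M)$ be admissible, let $Q,Q'\in S(\delta)$, and write $d=d(Q,Q')$.*

(a) $\|Y_Q-Y_{Q'}\|_s\le Cd$.

(b) $E[(g_Q+g_{Q'})\,m(Z_Q-Z_{Q'})^j]\le Cd^j$ *for $j=2$ and $j=q$.*

(c) *If $M=\infty$ and $r\le\delta$, then $F_r=\sup_{Q\in S(r)}\rho_Q$ satisfies $E[F_r^t;F_r>e]\le Cr^q$.*

PROOF. (a) Let $Y=Y_Q-Y_{Q'}$. Condition 3.2 says that $\|Y-EY\|_s\le Cd$. By (2.1), the event $G=\{\rho_Q\wedge\rho_{Q'}\ge1/4\}$ has probability at least $1/2$. On $G$ we have $|Y|\le4|\sqrt{\rho_Q}-\sqrt{\rho_{Q'}}|$. Hence

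$$|EY|/2\le E|Y-EY|+E[|Y|;G]\le Cd.$$

(b) For $M=e$ this follows from (a). Let $M=\infty$. Since $1-e^{-|y|/2}\ge m(y)/3$,

$$(\rho_Q\vee\rho_{Q'})\,m(Y)^2\le9(\sqrt{\rho_Q}-\sqrt{\rho_{Q'}})^2 .$$

For $l\in\{2,s\}$, Hölder's inequality and (a) give

$$E\big[(\rho_Q\vee\rho_{Q'})^t\,m(Y)^{2t+l(1-t)}\big]\le(18d^2)^t\,(E|Y|^l)^{1-t}\le Cd^{\,2t+l(1-t)} .$$

The two resulting exponents are $2$ and $q$.

(c) By (b) and (6.1.1), $\|g_Q^{1/q}-g_{Q'}^{1/q}\|_q\le Cd$. As $g_P=1$, inequality (A) gives $\|F_r^{t/q}-1\|_q\le Cr$. On $\{F_r>e\}$ we have $F_r^{t/q}\le C(F_r^{t/q}-1)$. □

### 6.3. Fluctuations of the tilted likelihood

Put $\alpha_Q=Eg_Q$. Then $1\ge\alpha_Q\ge E(\rho_Q\wedge1)\ge1-\sqrt2\,d_Q\ge1/2$. Let $R_Q$ have $P$-density $g_Q/\alpha_Q$, and let

$$V_Q=\sum_{i\le n}\log\big(g_Q(x_i)/\alpha_Q\big)=\log(dR_Q^n/dP^n).$$

**LEMMA.** *Let $(t,M)$ be admissible, $\lambda\ge1$, and $A\subset S(\delta)\cap S(\lambda/\sqrt n)$.*

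(a) $E\sup_{Q\in A}e^{V_Q}\le C\lambda^D$.

(b) *Suppose that $n\ge2$ and that $n\operatorname{Var}_{R_Q}T(Z_Q)\ge\sigma^2>0$ for all $Q\in A$. Then, for every real $y$,*

$$P^n\{\sup\nolimits_{Q\in A}V_Q\ge y\}\le C\lambda^De^{-y}/\sigma .$$

PROOF. Split $A$ into at most $C\lambda^D$ parts of diameter at most $2/\sqrt n$. It suffices to treat one part and to prove the bounds without the factor $\lambda^D$.

Fix $Q,Q'$ at distance $d$, and let $W=\log(dR_{Q'}/dR_Q)$. Lemma 6.2(b) and the Cauchy–Schwarz inequality give $|\alpha_Q-\alpha_{Q'}|\le Cd$. Therefore $m(W)\le m(Z_Q-Z_{Q'})+Cd$, and

$$E_{R_Q}[(1+e^W)\,m(W)^j]\le Cd^j,\qquad j=2,q .$$

We have $E_{R_Q}(e^W-1)=0$ and $|e^w-1-T(w)|\le(1+e^w)m(w)^2$. Hence $|E_{R_Q}T(W)|\le Cd^2$. For any real numbers $w_i$,

$$m\Big(\sum w_i\Big)^q\le\Big|\sum T(w_i)\Big|^q+\sum m(w_i)^q .$$

If $\sqrt n\,d\le1$, inequality (B) now yields

$$E_{R_Q^n}\,m\Big(\sum_{i\in I}W(x_i)\Big)^q\le C(\sqrt n\,d)^q\qquad\text{for all }I\subset\{1,\dots,n\}. \tag{6.3.1}$$

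If $\sqrt n\,d>1$, this bound is trivial.

(a) Let $\xi_Q=e^{V_Q/q}$, so that $\|\xi_Q\|_q=1$. Use (6.1.1), and then (6.3.1) for both orderings of $Q,Q'$. This gives $\|\xi_Q-\xi_{Q'}\|_q\le C\sqrt n\,d$. Apply (A).

(b) Divide the sample into two blocks $I_1,I_2$, each of size at least $n/3$. Since $|T(z)-T(z')|\le(2/t)\,m(tz-tz')$, inequality (C) applies to the contribution of either block to $V_Q$. Under $R_Q^n$, that contribution lies in any unit interval with probability at most $C/\sigma$. Summing over unit intervals, we obtain

$$E_{R_Q^n}\big[e^{-V_Q}1\{V_Q>y-1\}\,\big|\,(x_i)_{i\in I_l}\big]\le Ce^{-y}/\sigma,\qquad l=1,2. \tag{6.3.2}$$

Bound $m(V_Q-V_{Q'})^q$ by $2^q\sum_{l=1}^2m(\sum_{i\in I_l}W(x_i))^q$, change the measure to $R_Q^n$, and condition on $I_l$ in the $l$th term. By (6.3.1) and (6.3.2),

$$E\big[1\{V_Q>y-1\}\,m(V_Q-V_{Q'})^q\big]\le C(e^{-y}/\sigma)(\sqrt n\,d)^q .$$

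Now let $\xi_Q=\min\{1,(V_Q-y+1)_+\}$. The difference $|\xi_Q-\xi_{Q'}|$ is at most $m(V_Q-V_{Q'})$, and it vanishes unless $V_Q$ or $V_{Q'}$ exceeds $y-1$. Thus

$$E|\xi_Q-\xi_{Q'}|^q\le C(e^{-y}/\sigma)(\sqrt n\,d)^q .$$

Also $E\xi_Q^q\le Ce^{-y}/\sigma$, by (6.3.2). Inequality (A) gives $E\sup\xi_Q^q\le Ce^{-y}/\sigma$. Finally, $\sup V_Q\ge y$ implies $\sup\xi_Q=1$. □

### 6.4. Proof of Theorem 3.3

Take $M=\infty$ in case (i) and $M=e$ in case (ii). Then $(1/2,M)$ is admissible, and so is $(t_1,M)$ for some $t_1\in(1/2,1)$. Let $1\le h<\delta\sqrt n$, which forces $n\ge2$. Put

$$\bar L_Q=\prod_{i\le n}(\rho_Q(x_i)\wedge M),\qquad A_j=\{Q\in S(\delta):h+j\le\sqrt n\,d_Q<h+j+1\},\quad j\ge0 .$$

We first bound the probability that $\sup\bar L_Q\ge\gamma$ over these shells, of which finitely many are nonempty. Each $Q$ will either have an exponent strictly larger than $1$, or enough variance for Lemma 6.3(b).

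*Step 1: measures with small fluctuations.* Let $k_t(u)=tu+1-t-u^t\ge0$. Then

$$1-E\rho_Q^t=t(1-E\rho_Q)+Ek_t(\rho_Q),$$

and for $t=1/2$ both sides equal $d_Q^2$. Fix $\beta\in(1,2t_1)$. As $u\to\infty$ we have $k_{t_1}(u)/k_{1/2}(u)\to2t_1$, while on bounded sets $k_{1/2}(u)\le Cm(\log u)^2$. So for some $C_1$ and all $u>0$,

$$k_{t_1}(u)\ge\beta k_{1/2}(u)-C_1m(\log u)^2 .$$

It follows that $1-E\rho_Q^{t_1}\ge\beta d_Q^2-C_1E\,m(Y_Q)^2$.

Choose $\eta>0$ with $\beta'=\beta-C_1\eta>1$, and consider those $Q$ for which

$$E\,m(Y_Q)^2\le\eta d_Q^2. \tag{6.4.1}$$

With $t=t_1$ they satisfy $\alpha_Q\le\exp(-\beta'd_Q^2)$. Since $\bar L_Q^{\,t}=\alpha_Q^ne^{V_Q}$, Markov's inequality and Lemma 6.3(a) bound their contribution by

$$C\sum_j(h+j+1)^De^{-\beta'(h+j)^2}\le Ch^De^{-\beta'h^2}.$$

Decrease $\delta$ so that $(1-\delta^2)^{-1}<\beta'$. Because $(1-h^2/n)^n\ge\exp\{-h^2/(1-\delta^2)\}$, this contribution is at most $Ch^{D-1}(1-h^2/n)^n$.

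*Step 2: the other measures.* Suppose that (6.4.1) fails, and take $t=1/2$. By Lemma 6.2(a), a fixed large $B$ gives $P\{Y_Q<-B\}\le\eta d_Q^2/2$. Since $T(Z_Q)=T(Y_Q)$,

$$E_{R_Q}T(Z_Q)^2\ge e^{-B/2}\eta d_Q^2/2 .$$

To bound the mean, note that

$$|e^{z/2}T(z)-2(e^{z/2}-1)|\le C(1+e^{z/2})\,m(z)^2$$

and

$$d_Q^2\le1-\alpha_Q\le d_Q^2+E(\sqrt{\rho_Q}-\sqrt e)_+\le3d_Q^2 .$$

Together with Lemma 6.2(b) for $Q'=P$, these give $|E_{R_Q}T(Z_Q)|\le Cd_Q^2$. After decreasing $\delta$ again, we have $\operatorname{Var}_{R_Q}T(Z_Q)\ge d_Q^2/C$.

On a nonempty shell $A_j$, apply Lemma 6.3(b) to these measures, with $\sigma=h/C$ and

$$y=\tfrac12\log\gamma-n\log\big(1-(h+j)^2/n\big).$$

Since $(1-(h+j)^2/n)^n\le e^{-j}(1-h^2/n)^n$, their total contribution is at most

$$Ch^{-1}(1-h^2/n)^n\sum_j(h+j+1)^De^{-j}\le Ch^{D-1}(1-h^2/n)^n .$$

In case (i), $\bar L_Q=L_{n,Q}$, so we have bounded $\pi_n(h,\delta)$.

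*Step 3: removal of the truncation in case* (ii). Choose $t\in(c/2,\kappa/2)$. The pair $(t,\infty)$ is admissible, with $q=s-t(s-2)>D$. For the shell $A_j$ let $\lambda=h+j+1$ and $r=\min(\delta,\lambda/\sqrt n)$. We have $L_{n,Q}=\bar L_Q$ throughout $A_j$ unless $F_r(x_i)>e$ for some $i$. By Lemmas 6.2(c) and 6.3(a), and by (2.1),

$$\begin{aligned}
P^n\Big\{\max_iF_r(x_i)>e,\ \sup_{A_j}L_{n,Q}\ge\gamma\Big\}
&\le n\gamma^{-t}\,E[F_r^t;F_r>e]\;E\sup_{A_j}L_{n-1,Q}^t\\
&\le Cn^{1-q/2}\lambda^{q+D}e^{-2t(h+j)^2}.
\end{aligned}$$

As $q>D$ and $2t>c$, the sum over $j$ is at most $Cn^{1-D/2}e^{-ch^2}$.

*Step 4: distant measures.* Take $c_0,n_0$ from Pfaff's lemma for the final value of $\delta$. Choose $\delta_0<\delta$ with $\delta_0^2\le\min(c_0/3,1/n_0)$. If $1\le h\le\delta_0\sqrt n$, then $n\ge n_0$ and

$$e^{-c_0n}\le e^{-3h^2}\le h^{D-1}(1-h^2/n)^n .$$

The theorem follows from (2.3). □

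### 6.5. Proof of Theorem 3.6

*Clusters.* The sample space consists of the pairs $(z,u)\in\mathbb R^{\mathbb N}\times[0,1]$ and one further point $*$. Let $G_v$ be the law of a standard normal sequence shifted by $v$, and let $U$ be the uniform distribution. Put $P=G_0\otimes U$ and $\nu=P+\delta_*$, where $\delta_*$ is the unit mass at $*$.

A cluster is specified by $J\in\mathbb N$, $\beta\in(0,1]$, $\mu\in[0,1/2]$, $H\ge0$ and $w\in[0,2^{-J}]$, subject to

$$we^H\le\epsilon^2,\qquad wH^s\le\epsilon^s,\qquad\text{where }\epsilon=\beta2^{-J/D}. \tag{6.5.1}$$

Let $a_1,\dots,a_J$ be positive and proportional to $2^{-j/D}$, with $\sum a_j^2=1$. For $\omega\in\{-1,1\}^J$ put $v_\omega=(a_1\omega_1,\dots,a_J\omega_J,0,\dots)$. Choose disjoint intervals $I_\omega$ of length $w$, and let $U_\omega$ have density proportional to $\exp(H1_{I_\omega})$. The cluster consists of the measures

$$Q_\omega=(1-\mu)\,G_{\beta v_\omega}\otimes U_\omega+\mu\delta_* .$$

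Their log-likelihood ratios are

$$Y_\omega=\log(1-\mu)+\beta\langle v_\omega,z\rangle-\beta^2/2+H1_{I_\omega}(u)-\log\big(1+w(e^H-1)\big). \tag{6.5.2}$$

The affinity $1-d^2$ of $G_v$ and $G_{v'}$ is $e^{-|v-v'|^2/8}$. The squared distances among $U$ and the $U_\omega$ are at most $we^H\le\epsilon^2$. All members of a cluster have the same distance $r$ from $P$, and

$$1-\sqrt{1-\mu}\,e^{-\beta^2/8}\le r^2\le\mu+2\beta^2 .$$

If $\omega$ and $\omega'$ first differ at index $j$, then (6.5.1) and (6.5.2) give

$$d(Q_\omega,Q_{\omega'})\asymp\beta2^{-j/D},\qquad\|Y_\omega-Y_{\omega'}\|_s\le C\beta2^{-j/D},\qquad\|Y_\omega-EY_\omega\|_s\le C\beta\le Cr. \tag{6.5.3}$$

The constants depend only on $s$ and $D$. In particular, all clusters have dimension $D$ with a common constant.

*Verification of the conditions.* Let $\mathscr P=S=\{P\}\cup\bigcup_k\mathscr C_k$, where the $\mathscr C_k$ are clusters at distances $r_k$ from $P$, with $r_{k+1}\le r_k/4$. This family is compact.

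To cover a ball of radius $R$ by balls of radius $r<R$, distinguish three kinds of clusters.

- Those with $r_k<r$ lie in a single ball about $P$.
- Those with $r\le r_k\le2R$ need at most $\sum C(r_k/r)^D\le C(R/r)^D$ balls.
- The given ball meets at most one cluster with $r_k>2R$, and the intersection needs at most $C(R/r)^D$ balls.

So $\mathscr P$ has dimension $D$. Members of different clusters $\mathscr C_k,\mathscr C_l$ are at distance at least $(r_k+r_l)/2$. Condition 3.2 therefore follows from (6.5.2) and (6.5.3).

In Condition 3.1 take $K=\mathscr P$. All points other than $P$ are isolated, so only a neighbourhood of $P$ needs attention. The Gaussian term in (6.5.2) is at most $C\beta\sum_j2^{-j/D}|z_j|$. This series has all exponential moments and is independent of $u$. Hence $E\sup_Q\rho_Q^t<\infty$ if

$$\sum_k2^{J_k}w_ke^{tH_k}<\infty . \tag{6.5.4}$$

If (6.5.4) holds for some $t\in(0,1)$, then Condition 3.1 holds, and the supremum of the likelihood is finite a.e. for every $n$.

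*Reduction to one cluster.* For each large $k$ we shall construct $\mathscr C_k$ with $r_k>h_k/\sqrt{n_k}$, $r_k\to0$ and $2^{J_k}w_k\to0$. We shall give a positive lower bound for

$$\Pi_k=P^{n_k}\{\max\nolimits_{Q\in\mathscr C_k}L_{n_k,Q}\ge e^2/\gamma\}.$$

For fixed $n$, (6.5.2) shows that $P^n\{\max_{\mathscr C_l}L_{n,Q}>e\}\to0$ as $l\to\infty$. Pass to a subsequence so sparse that $r_{k+1}\le r_k/4$ and

$$\sum_{l>k}P^{n_k}\{\max\nolimits_{\mathscr C_l}L_{n_k,Q}>e\}\le\Pi_k/2 .$$

With probability at least $\Pi_k/2$, the estimator then has likelihood ratio at least $e^2$, whereas $P$ and all later clusters have ratios at most $e$. On this event $d(\hat P_{n_k},P)\ge r_k$. It thus suffices to bound $\Pi_k$ from below. We drop the index $k$ and write $\bar z$ for $n^{-1/2}$ times the sum of the Gaussian components of the observations.

*Proof of* (i). Take $\mu=H=w=0$, so that (6.5.1) and (6.5.4) are trivial. Define $\beta$ by $1-e^{-\beta^2/8}=(h^2+1)/n$. Let $b=\sqrt n\,\beta\asymp h$ and $y=b/2+b^{-1}\log(e^2/\gamma)$. Then $L_{n,Q_\omega}\ge e^2/\gamma$ if and only if $\langle v_\omega,\bar z\rangle\ge y$.

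Let $J$ be the largest integer with $2^{-J/D}y\ge B$. Here $B$ depends only on $D$ and is so large that $\sum_{j\le J}(a_jy)^{-2}\le1/2$. Then $2^J\asymp y^D$. The events

$$\{\langle v_\omega,\bar z\rangle\ge y,\ \ \omega_j\bar z_j>0\text{ for all }j\le J\}$$

are disjoint. Given $\langle v_\omega,\bar z\rangle=y'\ge y$, the variable $\omega_j\bar z_j$ has mean $a_jy'$ and variance at most $1$. By Chebyshev's inequality, all $J$ of these variables are positive with conditional probability at least $1/2$. With $\Phi$ the standard normal distribution function, we obtain

$$\Pi\ge2^{J-1}(1-\Phi(y))\asymp y^{D-1}e^{-y^2/2}\asymp h^{D-1}e^{-b^2/8}\asymp h^{D-1}(1-h^2/n)^n .$$

*Proof of* (ii). If $h^2\le\frac{s-2}2\log n$, then

$$(1-\kappa)h^2\le\tfrac{2D-2-s}{2}\log n\le\tfrac{D-2}2\log n .$$

In that case $e^{-h^2}\ge n^{1-D/2}e^{-\kappa h^2}$, and (i) suffices. After passing to a subsequence we may therefore assume that $h^2>\frac{s-2}2\log n$.

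Take

$$\beta=n^{-1/2},\qquad\mu=2h^2/n,\qquad H=h-n\log(1-\mu).$$

Then $r^2>h^2/n$ and $2h^2\le H=(2+o(1))h^2$. The number $\epsilon_0=(H^se^{-H})^{1/(s-2)}$ is eventually at most $n^{-3/4}$. So there is a largest $J\ge1$ with $\epsilon=\beta2^{-J/D}\ge\epsilon_0$, and for it $\epsilon\asymp\epsilon_0$. Put $w=\epsilon^2e^{-H}$. Then (6.5.1) holds, and

$$2^Jw=n^{-D/2}\epsilon^{2-D}e^{-H}\asymp n^{-D/2}H^{-s(D-2)/(s-2)}e^{-\kappa H/2}.$$

In particular $n2^Jw\to0$. Also (6.5.4) holds along the sparse subsequence with $t=\kappa/2$, because $n_k^{-1/2}\le Cr_k$.

With probability at least $n2^Jw/2$, one of the uniform coordinates falls into some $I_\omega$. Select such an $\omega$ using the uniform coordinates only. Since $nwe^H\le1$, (6.5.2) gives

$$\log L_{n,Q_\omega}\ge h-3/2+\langle v_\omega,\bar z\rangle .$$

The last term is nonnegative with conditional probability $1/2$. For large $k$ we conclude that

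$$\Pi\ge n2^Jw/4=n^{1-D/2}e^{-(\kappa+o(1))h^2}. \qquad\square$$

### 6.6. An exponential moment of a supremum

**LEMMA.** *Let $\mathscr F$ be a countable class of measurable functions with $|f|\le b$, and let $\phi=E\sup_f|\sum_{i\le n}\varepsilon_if(x_i)|$. Then, with $C_b$ depending only on $b$,*

$$E\sup_f\exp\Big\{\sum_{i\le n}f(x_i)\Big\}\le\big(\sup_fEe^f\big)^n\exp\{C_b(1+\phi)\}.$$

PROOF. By monotone convergence we may assume that $\mathscr F$ is finite. Put $v=128+64C_0\phi/b$ and $\sigma^2=b^2v/n$.

Suppose that $N=\lceil e^{v/128}\rceil$ members of $\mathscr F$ have mutual $L^2(P)$-distances greater than $\sigma$. For each pair, Chernoff's bound gives

$$P^n\Big\{\sum_i(f-f')^2(x_i)<b^2v/2\Big\}\le e^{-v/32}.$$

With probability at least $1-2e^{-v/64}\ge1/2$, this happens for no pair. Inequality (D), with $a^2=b^2v/2$, then gives $\phi\ge bv/(32C_0)>2\phi$, which is impossible. Hence $\mathscr F$ splits into at most $e^{v/128}$ cells of $L^2(P)$-diameter at most $2\sigma$.

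In a given cell let $f_0$ maximize $Ee^f$, and let $R$ have $P$-density $e^{f_0}/Ee^{f_0}\le e^{2b}$. For $f$ in the cell, Jensen's inequality gives $E_R(f-f_0)\le\log(Ee^f/Ee^{f_0})\le0$. The cell therefore contributes at most $(Ee^{f_0})^nE_{R^n}e^\Gamma$, where

$$\Gamma=\max_f\sum_{i\le n}\big[(f-f_0)(x_i)-E_R(f-f_0)\big].$$

To estimate $E_{R^n}\Gamma$, write $P=e^{-2b}R+(1-e^{-2b})R'$. Generate the $P$-sample from independent $y_i\sim R$ and Bernoulli variables $\zeta_i$ of mean $e^{-2b}$, with $x_i=y_i$ when $\zeta_i=1$. Apply Jensen's inequality first to the signs for which $\zeta_i=0$, and then to the $\zeta_i$:

$$\phi\ge E\sup_f\Big|\sum\varepsilon_i\zeta_if(y_i)\Big|\ge e^{-2b}E\sup_f\Big|\sum\varepsilon_if(y_i)\Big| .$$

By symmetrization, $E_{R^n}\Gamma\le4e^{2b}\phi$. The summands of $\Gamma$ are bounded by $4b$ and have variance at most $4e^{2b}\sigma^2$. Thus (E) gives $\log E_{R^n}e^\Gamma\le C_b(1+\phi)$. Sum over the cells. □

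### 6.7. Proof of Theorem 4.2

We may assume $h/\sqrt n<\delta$. The hypothesis at $r=h/\sqrt n$ then gives $h^2\ge1/\eta$. Choose $t$ with $c<2t<\min(1,2\tau)$, and put $\zeta=(2t-c)/3$.

For $r_j=2^jh/\sqrt n<\delta$, let $r=\min(2r_j,\delta)$. Let $A$ be a nonempty intersection of the shell $\{r_j\le d_Q<r\}$ with one of the $N(r)$ sets of Condition 4.1, and let $F=\sup_A\rho_Q$. For finite $M\ge u_0$ define

$$g_Q=\big(M^{-1}\vee(\rho_Q\wedge M)\big)^t,\qquad\text{so that}\qquad\rho_Q^t\le g_Q+F^t1\{F>M\}.$$

By (2.1) and Condition 4.1,

$$\alpha:=\sup_AEg_Q\le1-2tr_j^2+8M^{-t}r^2,\qquad v:=E[F^t;F>M]\le\frac{K_0\tau}{\tau-t}M^{t-\tau}r^2 .$$

Fix $M$, depending only on $c,\tau,K_0,u_0$, so that $\alpha+v\le1-(c+2\zeta)r_j^2$.

The function $\log g_Q$ is a bounded Lipschitz function of $\psi(\rho_Q)$ that vanishes at $0$. By contraction, the Rademacher average of these functions is at most $C\phi_n(r)$ at every sample size up to $n$. Expand the product and apply Lemma 6.6:

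$$E\sup_AL_{n,Q}^t\le\sum_{k=0}^n\binom nkv^k\,E\sup_A\prod_{i\le n-k}g_Q(x_i)\le(\alpha+v)^n\,e^{C(1+\phi_n(r))}.$$

By Markov's inequality, the $j$th shell contributes at most

$$\gamma^{-1/2}N(r)\exp\{-(c+2\zeta)nr_j^2+C(1+\phi_n(r))\}$$

to $\pi_n(h,\delta)$. For small $\eta$ this is at most $\gamma^{-1/2}\exp\{-(c+\zeta)4^jh^2\}$. Decrease $\eta$ until $\sum_{j\ge0}e^{-\zeta4^j/\eta}\le1$, and sum over $j$. □

### 6.8. Proofs of Lemma 4.3 and Corollary 4.4

The envelope bound in Lemma 4.3 follows from Lemma 6.2(c) with $t=\tau$, since $q\ge2$. The function $\psi(e^y)=\tanh(y/2)$ is Lipschitz. By Lemma 6.2(a) and (B), the increments of $\sum\varepsilon_i\psi(\rho_Q(x_i))$ therefore have $L^s$-norm at most $C\sqrt n\,d(Q,Q')$. This process vanishes at $P$, so (A) gives $\phi_n(r)\le C\sqrt n\,r$.

For the corollary we may assume $h<\sqrt n$. Take $\delta=2$. For $r\ge h/\sqrt n$, cover $S(r)$ by brackets of width $r$. Within one bracket, the envelope $F$ of the $\rho_Q$ satisfies $\|\sqrt F-1\|_2\le(1+\sqrt2)r$. Hence $P\{F>u\}\le24r^2/u$ for $u\ge4$. Condition 4.1 thus holds with $\tau=1$, $K_0=24$, $u_0=4$ and

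$$1+\log N(r)\le\Psi(r)^2/r^2 .$$

The function $y\mapsto\psi(y^2)$ is increasing and $2$-Lipschitz on $[0,\infty)$. So brackets for $\sqrt{p_Q}$ yield brackets of at most twice the width for the functions $(\varepsilon,x)\mapsto\varepsilon\psi(\rho_Q(x))$. These functions have $L^2$-norm less than $3r$. By (F),

$$1+\log N(r)+\phi_n(r)\le C\big(\sqrt n\,\Psi(r)+\Psi(r)^2/r^2\big)\le C(\eta'+\eta'^2)\,nr^2,$$

with a universal $C$. Theorem 4.2 applies when $\eta'$ is small. The last two terms of (2.3) vanish, because $d\le1$ and finitely many brackets cover $S$. □

### 6.9. Proof of Theorem 4.6

Theorem 4.2 shows that (b) implies (a).

Assume (a). Let $h\ge\max(1,h_0)$ be so large that $e^{-ch^2}\le1/8$. For $r\le\delta/2$ put

$$A=\{Q\in S:r\le d_Q<2r\},\qquad n=\lceil h^2/r^2\rceil,\qquad u=\exp(2+8K_1h^2),$$

and let $p=P\{\sup_A\rho_Q>u\}$. For $Q\in A$ we have $E(\log L_{n-1,Q})_+\le1$. Hence $E(\log L_{n-1,Q})_-\le1+4K_1h^2$, and $L_{n-1,Q}\ge1/u$ with probability at least $1/2$.

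When $\sup_A\rho_Q(x)>u$, let $Q(x)$ be the first member of $A$, in a fixed enumeration, with $\rho_Q(x)>u$. Let $\mathcal N$ count the indices $i$ for which $Q(x_i)$ is defined and $\prod_{j\ne i}\rho_{Q(x_i)}(x_j)\ge1/u$. Then $E\mathcal N\ge np/2$ and $E\mathcal N^2\le np+n^2p^2$. If $\mathcal N\ge1$, then $\sup_AL_{n,Q}\ge1$. By the Cauchy–Schwarz inequality,

$$\frac{np}{4(1+np)}\le P^n\{\mathcal N\ge1\}\le\pi_n(h,\delta)\le e^{-ch^2}.$$

It follows that $np\le1$, and then that

$$p\le8r^2e^{-ch^2}=8r^2(u/e^2)^{-c/(8K_1)} .$$

This holds for all $u$ above a threshold independent of $r$. For $R\le\delta$, summing over $r=2^{-j}R$, $j\ge1$, gives the envelope bound on $S(R)$ with $\tau=\min\{1,c/(8K_1)\}$. □
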